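# A single-row proof of the sparsity restriction in penalized generalized eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaynanova, Booth and Wells proved that a nonzero solution of an $\ell_1$-penalized generalized eigenvalue problem has at least a certain explicit number of nonzero components. We give a two-step proof that examines one row of the matrix and applies the Cauchy–Schwarz inequality once. Their estimate of the objective function is no longer needed, and we recover it afterwards in a sharper form. A second short argument gives a lower bound that does not depend on the tuning parameter.

## 1 Introduction

Sparse versions of principal component analysis and discriminant analysis are often obtained by subtracting an $\ell_1$ penalty from a quadratic criterion, by analogy with the lasso (Tibshirani 1996, Witten & Tibshirani 2011). The resulting problems are nonconvex, and the number of selected variables can fall from several hundred directly to zero as the penalty grows.

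Gaynanova et al. (2013) explained this behavior for a rank-one criterion and a diagonal constraint. They gave two lower bounds on the number of selected variables, one of them free of the tuning parameter $\lambda$. The main theoretical result of Gaynanova et al. (2014) is a lower bound $m_\lambda$ for arbitrary generalized eigenvalue problems. Their proof, the simplest we know, first bounds the objective function over all $k$-sparse vectors and then determines when that bound vanishes. In related work, Luss & Teboulle (2013, Section 2.2) used Hölder's inequality to show that a large penalty forces the zero solution in principal component analysis.

Our observation is that only the sign of the objective function matters. The objective is a sum with one term for each row of the matrix. If the sum is positive, then so is one of its terms, and that term alone gives the bound. This is the reasoning commonly used to find the largest useful penalty in the lasso. We obtain

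1. a direct proof of the bound $m_\lambda$, with the original hypotheses and constants;
2. the original estimate of the objective function as a consequence of that bound;
3. a bound $M$ that is free of $\lambda$, for matrices of any rank.

Section 2 fixes the notation. Section 3 states the main result and compares the two proofs. Section 4, which the main result does not use, treats the bound $M$ and the constrained problem. Section 5 concludes, and all proofs are in the Appendix.

## 2 Penalized generalized eigenvalue problem

Let $Q\in\mathbb R^{p\times p}$ be symmetric positive semidefinite, and let $C\in\mathbb R^{p\times p}$ be symmetric positive definite with smallest eigenvalue $\sigma$. For $\lambda\ge0$, consider

$$v_\lambda=\arg\max_{v\in\mathbb R^p} f_\lambda(v)\quad\text{subject to}\quad v^\top Cv\le1,\qquad f_\lambda(v)=v^\top Qv-\lambda\|v\|_1. \tag{1}$$

We call $v$ *feasible* if $v^\top Cv\le 1$. A feasible vector satisfies $\|v\|_2\le1/\sqrt\sigma$. We write $q_i^\top$ for the $i$th row of $Q$, $\|x\|_0$ for the number of nonzero components of $x$, and $x(k)$ for a subvector formed by $k$ components of $x$ of largest absolute value.

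When zero is one of several maximizers, we take $v_\lambda=0$. Thus

$$v_\lambda\ne0\quad\Longrightarrow\quad f_\lambda(v_\lambda)>0. \tag{2}$$

This convention is implicit in Gaynanova et al. (2014). The remark in Section 3 shows that their statement needs it, and says what holds without it.

## 3 Lower bound on the number of selected variables

Define

$$m_\lambda=\min\Big\{j\in\{1,\dots,p\}:\ \max_i\|q_i(j)\|_2>\lambda\sqrt\sigma\Big\},$$

with $m_\lambda=\infty$ if there is no such $j$.

**Proposition 1.** *Let $Q$ be any real $p\times p$ matrix. Every feasible $v$ with $f_\lambda(v)>0$ satisfies $\|v\|_0\ge m_\lambda$. In particular,*

$$v_\lambda=0\quad\text{or}\quad\|v_\lambda\|_0\ge m_\lambda.$$

This contains Corollary 1 of Gaynanova et al. (2014). Optimality is not assumed, so it also covers any local solution with a positive objective value.

The proof selects a positive term of $f_\lambda(v)$ and bounds the corresponding inner product $q_i^\top v$. The bound on $q_i^\top v$ is also the opening step of the original proof. That proof goes on to collect the truncated bounds for all rows in an auxiliary vector, select its $k$ largest components, use the Cauchy–Schwarz inequality and the eigenvalue bound a second time, and appeal to monotonicity in $k$. Choosing the row first removes all of these steps.

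The same row gives Corollary 2 of Gaynanova et al. (2014).

**Corollary 1.** *If $\lambda\ge\max_i\|C^{-1/2}q_i\|_2$, then $v_\lambda=0$.*

Nothing is lost by bypassing the estimate of the objective function. Since Proposition 1 does not require symmetry, it can be applied after the rows of $Q$ have been shortened, which gives the following.

**Corollary 2.** *Fix $k\in\{1,\dots,p\}$ and let $\tilde q_i=\max(\|q_i(k)\|_2-\lambda\sqrt\sigma,\,0)$. Let $R$ have rows $t_iq_i^\top$, where $t_i=\tilde q_i/\|q_i(k)\|_2$, or $t_i=0$ if $q_i=0$. Every feasible $v$ with $\|v\|_0\le k$ satisfies*

$$f_\lambda(v)\le v^\top Rv\le\frac{\|\tilde q(k)\|_2}{\sigma}.$$

The inequality between the outer terms is Proposition 1 of Gaynanova et al. (2014). The passage from $Q$ to $R$ is a variant of group soft-thresholding (Yuan & Lin 2006). The middle term can be much smaller than the last. For $Q=C=I$ and $\lambda<1$, it gives the exact maximum $1-\lambda$, whereas the last term is $\sqrt k\,(1-\lambda)$.

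*Remark (ties).* Let $p=2$, $C=I$, $\lambda=1$, $Q_{11}=Q_{22}=1$ and $Q_{12}=Q_{21}=1/4$. For a unit vector $v$ and $t=|v_1v_2|\le1/2$,

$$v^\top Qv\le1+t/2\le\sqrt{1+2t}=\|v\|_1.$$

By scaling, $f_1\le0$ on the unit ball. Hence $(1,0)^\top$ ties with zero as a maximizer, although $m_1=2$. Without the convention of Section 2, Proposition 1 holds for every nonzero maximizer once $>$ is replaced by $\ge$ in the definition of $m_\lambda$. In the proof, one selects a nonnegative term with $v_i\neq0$.

## 4 Penalized versus constrained solutions

The bound $m_\lambda$ says little when $\lambda$ is small. To remove the dependence on $\lambda$, let $Q\ne0$ be as in Section 2 and put

$$\lambda_0=\max_{v^\top Cv=1}\frac{v^\top Qv}{\|v\|_1}>0. \tag{3}$$

The maximizers form a nonempty compact set. Let $w$ be one with the smallest $\ell_1$ norm, and set

$$\tau_0=\|w\|_1,\qquad M=\lceil\sigma\tau_0^2\rceil.$$

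Relating a ratio such as (3) to a difference such as (1) is the classical device of Dinkelbach (1967).

**Proposition 2.** *We have $v_\lambda=0$ if and only if $\lambda\ge\lambda_0$. For every $\lambda\ge0$, every nonzero maximizer $v$ of (1) satisfies $\|v\|_1\ge\tau_0$ and $\|v\|_0\ge M$.*

Now consider the constrained problem

$$v_\tau=\arg\max_{v\in\mathbb R^p} v^\top Qv\quad\text{subject to}\quad v^\top Cv\le1,\quad\|v\|_1\le\tau.$$

For $\tau>0$ its solutions are nonzero, because a small multiple of $w$ has a positive value. By Proposition 2, no solution with $0<\tau<\tau_0$ solves (1) for any $\lambda$. The gap that Gaynanova et al. (2014, Section 5) exhibit graphically for $p=2$ is therefore present whenever $Q\neq0$.

When $C=I$, as in their numerical studies, the single number $M$ is at least as large as every relevant $m_\lambda$.

**Proposition 3.** *If $C=I$, then $M\ge m_\lambda$ for all $\lambda<\lambda_0$.*

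*Example:* Let $C=I$ and let every entry of $Q$ equal one. For a unit vector, $(\sum_jv_j)^2/\|v\|_1\le\|v\|_1\le\sqrt p$, with equality throughout exactly when all components are equal. Thus $\lambda_0=\tau_0=\sqrt p$ and $M=p$, so every nonzero solution uses all variables. In comparison, $m_\lambda=\lfloor\lambda^2\rfloor+1$ for $\lambda<\sqrt p$.

## 5 Discussion

The original proof is already short, so the saving in length is modest. The simplification is that the sparsity restriction comes from one row, with no intermediate estimate of the objective function. For that estimate itself we claim a sharper form, not a shorter proof.

The two lower bounds serve different purposes. The bound $m_\lambda$ is computed by sorting the entries of each row of $Q$. The bound $M$ holds along the whole solution path, but its value depends on the nonconvex problem (3). We have compared them only for $C=I$.

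## Appendix

**Proofs.**

*Proof of Proposition 1.* The sum $f_\lambda(v)=\sum_i\big(v_i\,q_i^\top v-\lambda|v_i|\big)$ is positive, so one of its terms is positive. For that $i$ and $k=\|v\|_0$, the Cauchy–Schwarz inequality on the support of $v$ gives

$$\lambda<|q_i^\top v|\le\|q_i(k)\|_2/\sqrt\sigma.$$

Hence $k\ge m_\lambda$. The statement about $v_\lambda$ follows from (2). □

*Proof of Corollary 1.* If $v_\lambda\neq0$, the row selected above satisfies

$$\lambda<|q_i^\top v_\lambda|=|(C^{-1/2}q_i)^\top C^{1/2}v_\lambda|\le\|C^{-1/2}q_i\|_2.\qquad\square$$

*Proof of Corollary 2.* Any $k$ or fewer entries of row $i$ of $Q-R$ have $\ell_2$ norm at most $\|q_i(k)\|_2-\tilde q_i\le\lambda\sqrt\sigma$. Proposition 1 applied to $Q-R$ therefore gives $v^\top(Q-R)v-\lambda\|v\|_1\le0$, which is the first inequality. For the second, let $S$ be the support of $v$. By the Cauchy–Schwarz inequality,

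$$v^\top Rv\le\Big(\sum_{i,j\in S}R_{ij}^2\Big)^{1/2}\|v\|_2^2\le\frac1\sigma\Big(\sum_{i\in S}\tilde q_i^{\,2}\Big)^{1/2}\le\frac{\|\tilde q(k)\|_2}{\sigma}.\qquad\square$$

*Proof of Proposition 2.* The ratio in (3) is positively homogeneous of degree one. Hence $f_\lambda(v)\le(\lambda_0-\lambda)\|v\|_1$ for feasible $v$, with equality exactly at zero and at the maximizers of (3).

If $\lambda>\lambda_0$, zero is the only maximizer of (1). If $\lambda=\lambda_0$, the maximizers of (1) are zero and the maximizers of (3), and the latter have $\ell_1$ norm at least $\tau_0$. If $\lambda<\lambda_0$, any maximizer $v$ of (1) satisfies

$$(\lambda_0-\lambda)\tau_0=f_\lambda(w)\le f_\lambda(v)\le(\lambda_0-\lambda)\|v\|_1,$$

so $\|v\|_1\ge\tau_0>0$. Finally, every nonzero maximizer has $\tau_0^2\le\|v\|_1^2\le\|v\|_0\|v\|_2^2\le\|v\|_0/\sigma$. □

*Proof of Proposition 3.* Here $\|w\|_2=1$, so $M=\lceil\tau_0^2\rceil\le p$. Replacing $w$ by $-w$ if necessary, choose $i$ with $w_i=\|w\|_\infty=:a>0$. The vector $w$ maximizes $v^\top Qv/(\|v\|_1\|v\|_2)$ over $v\neq0$, so the logarithmic derivative of this ratio in $v_i$ vanishes at $w$:

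$$\frac{2q_i^\top w}{\lambda_0\tau_0}=\frac1{\tau_0}+a.$$

Thus $q_i^\top w=\lambda_0(1+a\tau_0)/2\ge\lambda_0\sqrt{a\tau_0}$.

We now use weights as in the variational formula for the $k$-support norm (Argyriou et al. 2012, McDonald et al. 2016). Put $\theta_j=|w_j|/a\in[0,1]$. Since $1=\|w\|_2^2\le a\tau_0$, we have $\sum_j\theta_j=\tau_0/a\le\tau_0^2\le M$. The Cauchy–Schwarz inequality gives $(q_i^\top w)^2\le\tau_0\sum_j|w_j|Q_{ij}^2$, and so

$$\lambda_0^2\le\frac{(q_i^\top w)^2}{a\tau_0}\le\sum_j\theta_jQ_{ij}^2\le\|q_i(M)\|_2^2.$$

The last step holds because, among weights in $[0,1]$ with total at most $M$, the sum is largest when the $M$ largest values $Q_{ij}^2$ receive weight one. Hence $\|q_i(M)\|_2>\lambda$ for every $\lambda<\lambda_0$, which gives $m_\lambda\le M$. □
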